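# Testing Uniformity under Shape Restrictions on High-dimensional Real Cubes

Claude

*Autonomous unpublished manuscript*

## Abstract

No finite sample can certify, in total variation distance, that a density on $[0,1]^n$ is uniform. Adamaszek, Czumaj and Sohler (SODA 2010) proved that $\mathcal O(n/\varepsilon^2)$ samples suffice when the density is promised to be monotone, and asked what else can be tested on continuous domains.

We determine the cost of testing uniformity under every promise that uses only the order of the cube. Precisely, we treat every closed class of functions that is invariant under monotone changes of variables and is either bounded or invariant under scaling. Exactly five behaviours occur. For small fixed $\varepsilon$, the sample complexity is
$$\mathcal O(n),\qquad \exp\tilde\Theta(n^{1/3}),\qquad \exp\tilde\Theta(n^{1/2}),\qquad \exp\tilde\Theta(n),\qquad\text{or infinite,}$$
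and four explicit obstacles decide which. In particular, monotonicity is the only such promise with a polynomial tester. For densities that are unimodal along chains and bounded by $B$, we also find the dependence on all parameters: the complexity is $\exp\tilde\Theta\big(n^{1/3}\ln^{2/3}(B/\varepsilon)\big)$.

## 1 Introduction.

Testing whether a distribution on $N$ points is uniform takes about $\sqrt N$ samples. On a continuous domain the task is therefore impossible unless something is known in advance. Adamaszek, Czumaj and Sohler [1], extending a theorem of Rubinfeld and Servedio [16] for the Boolean cube, found a promise that suffices: a monotone density on $[0,1]^n$ can be tested with $\mathcal O(n/\varepsilon^2)$ samples. They presented this as a first step towards understanding testability on continuous domains.

Monotonicity asks for no smoothness and refers to nothing but the order of the cube. There are many promises of this kind, and we treat them all at once. As in [1], samples are exact real vectors and only their number is counted.

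### 1.1 Distance from uniformity, patterns and shapes.

All functions are Borel, $\lambda$ denotes volume, and $\preceq$ is the coordinatewise order. A map is *monotone* if it preserves $\preceq$. The words increasing and decreasing are meant weakly.

**Definition 1.** A density $f$ on $[0,1]^n$ is *$\varepsilon$-far* from uniform if
$$\operatorname{dist}(f):=\tfrac12\int|f-1|=\int(1-f)_+\ \ge\ \varepsilon .$$

Let $Q$ be a finite chain or the poset $\{0,1\}^2$. A *pattern* is a function $v:Q\to[0,\infty)$. Patterns on chains are written as sequences. A pattern *occurs* in a family $\mathcal S$ of functions on cubes if $v=f\circ\pi$ for some $f\in\mathcal S$ and some monotone $\pi:Q\to[0,1]^n$.

**Definition 2.** A *shape* is a family $\mathcal S$ of functions $[0,1]^n\to[0,\infty)$, over all $n\ge1$, with the following properties.

1. If $f\in\mathcal S$ and $\phi:[0,1]^{n'}\to[0,1]^n$ is monotone, then $f\circ\phi\in\mathcal S$.
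2. On each $Q$, a limit of occurring patterns occurs.
3. Either the members of $\mathcal S$ have a common upper bound, or $\mathcal S$ is *conic*, that is, closed under multiplication by positive constants.

Members of a shape need not integrate to 1. Property 1 gives a fact that we use in every lower bound:
$$\text{if $v$ occurs and $\iota:[0,1]^n\to Q$ is monotone, then } v\circ\iota\in\mathcal S. \tag{1.1}$$

**Definition 3.** Let $m(\mathcal S,n,\varepsilon)$ be the least number of samples with which a tester can accept the uniform distribution on $[0,1]^n$ and reject every $\varepsilon$-far density in $\mathcal S$, each with probability at least $3/4$.

### 1.2 Four obstacles to testing.

**Definition 4.** A shape $\mathcal S$

- *oscillates* if, for some gap $\eta>0$ and every $k$, a pattern $(a_1,b_1,\dots,a_k,b_k)$ occurs with all $a_i\le1-\eta$ and all $b_i\ge1+\eta$;
- *has spikes* if, for every $K$, a pattern $(a,b,c)$ occurs with $b>K\max(1,a,c)$;
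- *has a diamond* if a pattern on $\{0,1\}^2$ occurs with value 1 at the bottom and top, and values $a<1<b$ at the two middle elements;
- *has a turn* if a sequence occurs that is neither increasing nor decreasing and has entries both below and above 1.

Oscillation is the obstacle behind the impossibility argument in [1, Section 1.2]. The other three make testing expensive as the dimension grows.

### 1.3 Promises studied before.

On the line, monotone, unimodal and $k$-modal distributions all have efficient uniformity testers [2, 10]. Diakonikolas, Kane and Nikishkin [13] showed that a bound on the number of crossings is enough.

In high dimension, polynomial testers are known for monotone distributions [1, 16], convex truncations of a Gaussian [11], and unate distributions [15]. The last two promises use more than the order and are not shapes. Lee, Nadimpalli, Qiao and Rubinfeld [15, Section 1.4] propose the study of distributions that change direction at most $k$ times along every chain.

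Boolean functions with few alternations along chains can be learned from $\exp\tilde{\mathcal O}(\sqrt n)$ labelled examples [3, 4, 7]. The closest result to ours is due to Chen, Guo, Li, Lin and Sun [9]. From labelled examples, they distinguish a $k$-alternating Boolean function from a random one in time $\exp\tilde{\mathcal O}(k^{2/3}n^{1/3})$.

### 1.4 Main contribution: the five complexities of testing uniformity.

A function is *unimodal* if $f(y)\ge\min(f(x),f(z))$ whenever $x\preceq y\preceq z$. It is *U-shaped* if $f(y)\le\max(f(x),f(z))$ for all such triples.

**Theorem 1.1.** *For every shape $\mathcal S$ there is $\varepsilon_0>0$ such that, for fixed $\varepsilon\le\varepsilon_0$, the complexity $m(\mathcal S,n,\varepsilon)$ is given by the first applicable row below. The notation $\tilde\Theta$ hides powers of $\ln n$ and constants depending on $\mathcal S$ and $\varepsilon$.*

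| $\mathcal S$ | $m(\mathcal S,n,\varepsilon)$ | Examples |
|---|---|---|
| oscillates | $\infty$ | $f(x)\le1.01f(y)$ whenever $x\preceq y$ |
| has spikes | $\exp\tilde\Theta(n)$ | unimodal; at most $k$ changes of direction, for fixed $k\ge1$ |
| has a diamond | $\exp\tilde\Theta(n^{1/2})$ | mixtures of an increasing and a decreasing density; at most $k$ changes of direction and $f\le2$ |
| has a turn | $\exp\tilde\Theta(n^{1/3})$ | U-shaped; unimodal and $f\le2$ |
| none of these | $\mathcal O(n/\varepsilon^2)$ | monotone |

*In the last row, every non-uniform density in $\mathcal S$ is increasing or decreasing.*

Thus the theorem of [1] already covers every shape with a polynomial tester, and no shape has complexity strictly between linear and $\exp(\Omega(n^{1/3}))$. For unimodal densities we can track all the parameters.

**Theorem 1.2.** *There are constants $c_0,c,C>0$ with the following property. Let $B\ge2$, $\varepsilon\le1/20$ and $L=\ln(B/\varepsilon)\le c_0n$. The number $m$ of samples needed to test uniformity of unimodal densities bounded by $B$ satisfies*
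$$c\,n^{1/3}L^{2/3}\ \le\ \ln m\ \le\ C\,n^{1/3}L^{2/3}\ln^2n .$$

Our upper bounds look for low-degree structure away from the middle of the cube, and balance the degree against the cost of sampling there. That trade-off comes from [9]. Densities bring two new difficulties. First, few alternations no longer imply the exponent $1/3$, as the third row shows. Second, a density may be unbounded, so the tester must certify from unlabelled samples that little mass sits at large values. Our lower bounds combine random monotone DNFs, as used by Talagrand [19] and by Blum, Burch and Langford [5] (see also [16, 17]), with Broder's min-wise hashing [6].

## 2 Warm-up: Which shapes can be tested at all.

**Theorem 2.1.** *If $\mathcal S$ oscillates with gap $\eta$, then $m(\mathcal S,n,\varepsilon)=\infty$ for all $n$ and all $\varepsilon\le\eta/2$.*

*Proof.* We build a random density depending only on $x_1$. Take large integers $M,\ell$ and cut $[0,1]$ into $M$ equal cells. In each cell, rescaled to $[0,1]$, choose an independent uniform $u\in[0,1/\ell]$. Cut the cell into $[0,u]$, then $\ell^2$ equal pieces covering $[u,u+1-1/\ell]$, and then the remainder.

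Take an oscillating pattern with one pair $(a_i,b_i)$ for each piece of each cell. On the $i$-th piece let $f$ equal first $a_i$ and then $b_i$, in the proportions that give average 1. By (1.1), $f\in\mathcal S$. The average of $(1-f)_+$ on this piece is
$$\frac{(1-a_i)(b_i-1)}{(1-a_i)+(b_i-1)}\ge\frac\eta2 ,$$
so $f$ is $\eta/2$-far.

An interval of length $1/\ell$ within the middle part of a cell contains whole pieces of total length at least $1/\ell-2/\ell^2$. Hence the average of $f$ over $u$ is at least $1-2/\ell$ on $[1/\ell,1-1/\ell]$. The averaged law in the cell is therefore within $4/\ell$ of uniform.

Every cell has mass exactly $1/M$, and different cells use independent shifts. So $m$ samples from the random $f$ are within total variation $m^2/M+4m/\ell$ of $m$ uniform samples. This can be made arbitrarily small. ∎

The converse uses the familiar partition of a grid into diagonals (cf. [8]).

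**Theorem 2.2.** *If $\mathcal S$ does not oscillate, then $m(\mathcal S,n,\varepsilon)\le\exp\mathcal O(n\ln 2n)$ for every fixed $\varepsilon$.*

*Proof.* Put $\eta=\varepsilon/4$, and choose $k$ such that no oscillating pattern with $k$ pairs and gap $\eta$ occurs. Cut the cube into $q^n$ equal cells, where $q=\lceil2kn/\eta\rceil$. Call a cell *mixed* if $f$ takes a value at most $1-\eta$ and a value at least $1+\eta$ on it.

The cells form at most $nq^{n-1}$ diagonals in direction $(1,\dots,1)$. Points chosen from distinct cells of a diagonal form a chain, so each diagonal has fewer than $2k$ mixed cells. The mixed cells thus have total volume at most $\eta$.

On any other cell $C$ we have $f>1-\eta$ throughout or $f<1+\eta$ throughout. In both cases
$$\int_C(1-f)_+\le\Big(\int_C(1-f)\Big)_++\eta\lambda(C).$$
If $f$ is $\varepsilon$-far, the distribution it induces on cells is therefore $\varepsilon/2$-far from uniform. The empirical distribution of $\mathcal O(q^n/\varepsilon^2)$ samples detects this. ∎

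## 3 Testing uniformity for shapes without spikes.

We study $f$ along a random chain. Let $\xi_1(t),\dots,\xi_n(t)$ be independent gamma processes. Each starts at 0 and has independent increments, and $\xi_i(t)-\xi_i(s)$ is gamma distributed with parameter $t-s$ and scale 1. Put
$$X(t)=\big(1-e^{-\xi_1(t)},\dots,1-e^{-\xi_n(t)}\big),$$
and let $\mu_t$ be its law. The point $X(t)$ increases with $t$, and $\mu_1$ is uniform.

Given $0<\delta\le1/4$ and an integer $r\ge1$, put $\Delta=\delta/(r+1)$ and $t_i=1+i\Delta$.

**Definition 5.** A bounded function $g$ is *$(\delta,r,\beta)$-balanced* if, for all distinct $i,j\in\{-r,\dots,r\}$,
$$\mathbf E\,\Big|\,\mathbf E\big[g(X(t_j))-1\mid X(t_i)\big]\Big|\le\beta .$$

**Definition 6.** A function $f$ is *$K$-blunt* if $f(y)\le K\max(1,f(x),f(z))$ whenever $x\preceq y\preceq z$.

A shape has no spikes exactly when all its members are $K$-blunt for a common $K\ge1$. The following theorem is proved in Section 4.

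**Theorem 3.1.** *Let $n\ge2$, $K\ge1$ and $0<\beta<1$. There is a tester using*
$$\exp\mathcal O\Big(\delta^2n+\frac r\delta\,\ln\frac{Kn}\beta\,\ln n\Big)$$
*samples that accepts the uniform distribution and rejects every $K$-blunt density $f$ for which $\min(f,8K)$ is not $(\delta,r,\beta)$-balanced. It errs with probability at most $1/4$.*

It remains to show that balance forces a density to be nearly uniform. For unimodal densities this is short.

**Lemma 3.1.** *A unimodal $(\delta,1,\beta)$-balanced density has $\operatorname{dist}(f)\le2\beta$.*

*Proof.* For each $y$, either $f(x)\le f(y)$ for all $x\preceq y$, or $f(z)\le f(y)$ for all $z\succeq y$. Hence
$$(1-f(y))_+\le\sum_{j=\pm1}\Big|\mathbf E\big[f(X(t_j))-1\mid X(1)=y\big]\Big| .$$
Integrate over $y$. ∎

For a general shape we first find times at which the density is almost constant.

**Lemma 3.2.** *Suppose $\mathcal S$ does not oscillate, and let $B\ge2$ and $0<\theta\le1$. There are an integer $p$ and $\beta>0$, depending only on $\mathcal S,B,\theta$, with the following property. If $f\in\mathcal S$ and $g=\min(f,B)$ is $(\delta,r,\beta)$-balanced, then any $p$ consecutive indices in $\{-r,\dots,r\}$ include an $i$ with*
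$$\int|g-1|\,d\mu_{t_i}\le\theta .$$

*Proof.* Put $\eta=\theta/8$, and choose $k$ such that no oscillating pattern with $k$ pairs and gap $\eta$ occurs. Choose $\ell$ and $\beta$ with $B^2/\ell+B\beta\le(\theta/4)^2$. Let $q=\lceil4kB/\theta\rceil$ and $p=q\ell$. Split the $p$ indices into $q$ consecutive blocks of length $\ell$.

Write $Y_i=g(X(t_i))-1$. Then $|Y_i|\le B$, and balance gives $|\mathbf E\,Y_iY_j|\le B\beta$ for $i\ne j$. The average $\bar Y$ over any block therefore satisfies $\mathbf E|\bar Y|\le\theta/4$.

Call a block *mixed* if it contains some $Y_i\le-\eta$ and some $Y_j\ge\eta$. The points $X(t_i)$ form a chain, so fewer than $2k$ blocks are mixed. In any other block, the average of $|Y_i|$ is at most $|\bar Y|+2\eta$. Thus
$$\frac1p\sum_i\mathbf E|Y_i|\le\frac\theta4+2\eta+\frac{2kB}q\le\theta .\qquad∎$$

**Theorem 3.2.** *Fix $\varepsilon\in(0,1)$, and suppose $\mathcal S$ does not oscillate and has no spikes.*

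*(a) Then $\ln m(\mathcal S,n,\varepsilon)=\mathcal O(n^{1/2}\ln^2n)$.*

*(b) If $\mathcal S$ also has no diamond, then $\ln m(\mathcal S,n,\varepsilon)=\mathcal O(n^{1/3}\ln^2n)$.*

*Proof.* Let all members of $\mathcal S$ be $K$-blunt. Put $B=8K$ and $g=\min(f,B)$. By Theorem 3.1, it suffices to find constants $r,\beta$ such that $g$ is not $(\delta,r,\beta)$-balanced for any $\varepsilon$-far density $f\in\mathcal S$. We need $\delta=\Theta(n^{-1/2})$ in (a) and $\delta=\Theta(n^{-1/3})$ in (b).

(a) Apply Lemma 3.2 with $\theta=\varepsilon/3$. Take $r=p$ and $\delta=\theta/(4B\sqrt n)$. If $g$ is balanced, then $\int|g-1|\,d\mu_t\le\theta$ for some $t$ with $|t-1|\le\delta$. By Lemma 4.1 below, the density $\omega_t$ of $\mu_t$ satisfies
$$\int|\omega_t-1|\le\big(e^{5\delta^2n}-1\big)^{1/2}\le\theta/B .$$
Hence $\operatorname{dist}(f)=\int(1-g)_+\le2\theta<\varepsilon$.

(b) Put $\eta=\varepsilon/4$. There is $\kappa\in(0,1)$ such that no pattern on $\{0,1\}^2$ occurs with
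$$\text{bottom and top within $\kappa$ of 1, and middle values } a\le1-\eta,\ \ b\ge1+\eta. \tag{3.1}$$
Indeed, such patterns have all entries at most $2K$. If they occurred for every $\kappa$, a subsequence would converge to a diamond.

Apply Lemma 3.2 with $\theta=\kappa\varepsilon^2/(10B^2)$, and decrease $\beta$ so that $\beta\le\varepsilon/4$. Take $r=2p$ and $\delta=n^{-1/3}/4$. Suppose that $f$ is $\varepsilon$-far and $g$ is balanced. The lemma gives times
$$s\in\{t_{-p},\dots,t_{-1}\},\qquad t\in\{t_{p+1},\dots,t_{2p}\}$$
at which the mean of $|g-1|$ is at most $\theta$. Note that $s+t>2$.

Take independent vectors $\xi,\zeta,\zeta',\zeta''$ with independent gamma coordinates, of parameters $s$, $1-s$, $1-s$ and $s+t-2$ respectively. Let $x,y,y',z$ be the images of
$$\xi,\qquad \xi+\zeta,\qquad \xi+\zeta',\qquad \xi+\zeta+\zeta'+\zeta''$$
under the coordinatewise map $u\mapsto1-e^{-u}$. Then $x\preceq y,y'\preceq z$, and $z$ has law $\mu_t$. Both $(x,y)$ and $(x,y')$ have the law of $(X(s),X(1))$, and $y,y'$ are independent given $x$.

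Put
$$e_+=\mathbf E[(g(y)-1)_+\mid x],\qquad e_-=\mathbf E[(1-g(y))_+\mid x],\qquad e_*=\min(e_+,e_-).$$
We have $\mathbf E\,e_-\ge\varepsilon$, and balance gives $\mathbf E|e_+-e_-|\le\beta$. So $\mathbf E\,e_*\ge3\varepsilon/4$.

Given $x$, each of the events $g(y)\le1-\eta$ and $g(y')\ge1+\eta$ has probability at least $(e_*-\eta)_+/B$. By Jensen's inequality, both hold with probability at least $\varepsilon^2/(4B^2)$.

By Markov's inequality, the probability that $g(x)$ or $g(z)$ differs from 1 by more than $\kappa$ is at most $2\theta/\kappa=\varepsilon^2/(5B^2)$. So for some outcome the values of $f$ at $x,y,y',z$ satisfy (3.1), a contradiction. ∎

The next lemma identifies the last row of the table.

**Lemma 3.3.** *If $\mathcal S$ has no diamond and no turn, then every density $f\in\mathcal S$ with $\operatorname{dist}(f)>0$ is increasing or decreasing.*

*Proof.* There are points with $f(y)<1<f(y')$. Since there is no diamond, $f(\mathbf 0)$ and $f(\mathbf 1)$ are not both 1. Suppose $f(\mathbf 0)<1$; the other three cases are symmetric.

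The sequence $(f(\mathbf 0),f(y'),f(\mathbf 1))$ is not a turn, so $f(\mathbf 1)>1$. For any $x\preceq x'$, the sequence $(f(\mathbf 0),f(x),f(x'),f(\mathbf 1))$ now has entries on both sides of 1. It must therefore be increasing. ∎

### 3.1 Lower bounds.

We regard functions on $\{0,1\}^n$ as functions on $[0,1]^n$ by rounding each coordinate. Write $|x|$ for the Hamming weight. For an integer $1\le w\le n/8$, put
$$\sigma(x)=\frac{8w}n\Big(|x|-\frac n2\Big).$$
Hoeffding's inequality gives
$$\lambda(|\sigma|>u)\le2\exp\Big(-\frac{u^2n}{32w^2}\Big). \tag{3.2}$$

**Lemma 3.4.** *There is a random function $P:\{0,1\}^n\to[0,1]$ with the following properties.*

*(a) The function $Pe^{-\sigma}$ is decreasing on $\{|\sigma|\le2w\}$.*

*(b) For independent uniform points $X_1,\dots,X_M$, the values $P(X_j)$ can be coupled with uniform variables on $[0,1]$, independent of each other and of the points, so that all agree except with probability $2M^22^{-w}$.*

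*Proof.* Identify $x$ with a subset of $[n]$. Give each $w$-element set $T$ an independent uniform label $\rho_T\in[0,1]$. For $|x|\ge w$ let
$$N(x)=\binom{|x|}w,\qquad \rho(x)=\min_{T\subseteq x}\rho_T,\qquad P(x)=1-(1-\rho(x))^{N(x)} .$$
Each such $P(x)$ is uniform. For $|x|<w$ put $P(x)=0$.

(a) The ratio $(1-(1-\rho)^N)/N$ increases with $\rho$ and decreases with $N$. So $P/N$ is decreasing in $x$. For $\ell\ge n/4$,
$$\binom{\ell+1}w\Big/\binom\ell w=1+\frac w{\ell+1-w}\le e^{8w/n} .$$
Thus $Ne^{-\sigma}$ is also decreasing on $\{|\sigma|\le2w\}$, and so is the product.

(b) Call $T\subseteq X_j$ *shared* if it lies in another $X_i$. For each $j$ separately, redraw the labels of the shared sets and recompute $P(X_j)$. Given the points, and provided all $|X_j|\ge w$, the new values are independent and uniform.

The $j$-th value changes only if the old or the new minimum is attained at a shared set. By symmetry, each of these events has conditional probability equal to the fraction of $w$-subsets of $X_j$ that are shared. This fraction has mean at most $(M-1)2^{-w}$. Finally, $\Pr[|X_j|<w]\le e^{-9n/32}\le2^{-w}$. A union bound finishes the proof. ∎

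Let $0<u\le2w$. Call $q:[-u,u]\to[0,1]$ *steep* if $q(\sigma)e^{-\sigma}$ is increasing. For steep $q$, part (a) shows that
$$U(P,q)=\{\sigma>u\}\ \cup\ \{|\sigma|\le u,\ P\le q(\sigma)\}$$
is closed upwards. We build all hard densities from such sets, choosing the functions $q$ so that the density has mean 1 on each level of the band $\{|\sigma|\le u\}$.

**Lemma 3.5.** *Let $P,P'$ be independent copies of this random function. Let $B\ge1$, $4\cdot2^{-w}\le\gamma\le1$ and $h:\{0,1\}^n\times[0,1]^2\to[0,B]$. Put $F(x)=h(x,P(x),P'(x))$, and let $\bar h(x)$ be the average of $h(x,\cdot,\cdot)$.*

*(a) We have $\mathbf E\big(\int F-\int\bar h\big)^2\le4\gamma B^2$.*

*(b) Suppose $\lambda(\bar h\ne1)\le\gamma$. Suppose also that, with probability at least $0.9$, a class $\mathcal C$ contains a density $f$ with $\int|f-F|\le|\int F-1|$. Then distinguishing $\mathcal C$ from the uniform distribution takes at least $10^{-3}/(B\sqrt\gamma)$ samples.*

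*Proof.* By Lemma 3.4, replacing the values of $P,P'$ at $M$ uniform points by independent uniform variables costs at most $M^2\gamma$ in total variation.

(a) Put $c=\int\bar h$. The left side equals $\mathbf E[(F(X_1)-c)(F(X_2)-c)]$. This product ranges over an interval of length at most $B^2$, and its mean becomes 0 after the replacement. Take $M=2$.

(b) Suppose $1\le m<10^{-3}/(B\sqrt\gamma)$. Let $\hat F=F/\int F$, or $\hat F=1$ if $\int F=0$. Draw $M=\lceil100Bm\rceil$ uniform points and keep $X_j$ with probability $F(X_j)/B$. Given $F$, the kept points are independent samples from $\hat F$.

At a cost of $M^2\gamma+M\gamma$, we can replace every keeping probability by $1/B$. The kept points are then uniform, and by Markov's inequality there are at least $m$ of them with probability at least $0.99$. So $m$ samples from the random $\hat F$ are within $2M^2\gamma+0.01<0.04$ of uniform samples.

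When $f$ exists, its total variation distance from $\hat F$ is at most $|\int F-1|$. By (a), this quantity has mean at most $2B\sqrt\gamma+B\gamma\le3B\sqrt\gamma$. A correct tester therefore rejects $\hat F$ with probability at least
$$0.9\cdot\tfrac34-3mB\sqrt\gamma>0.67 .$$
But this probability is at most $\frac14+0.04$, a contradiction. ∎

**Theorem 3.3.**

*(a) There are constants $c_0,c>0$ with the following property. Let $0<\theta\le1$, $\alpha\le1/5$ and $\Lambda=\ln(1/\alpha)\le c_0n$. Consider the densities proportional to $1-\theta+\frac\theta\alpha\mathbf 1_{U\setminus U'}$, with $U'\subseteq U$ closed upwards, that are $\theta/2$-far and bounded by $\frac{10}9(1+\theta/\alpha)$. Distinguishing them from uniform takes at least $\exp(c\,n^{1/3}\Lambda^{2/3})$ samples.*

*(b) If $\mathcal S$ has a diamond, then $\ln m(\mathcal S,n,\varepsilon)=\Omega(n^{1/2})$ for all small enough $\varepsilon$.*

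*(c) If $\mathcal S$ has a turn, then $\ln m(\mathcal S,n,\varepsilon)=\Omega(n^{1/3})$ for all small enough $\varepsilon$.*

*Proof.* (a) Take $w=\lceil n^{1/3}\Lambda^{2/3}\rceil$ and $u=\Lambda/2$. For small $c_0$ we have $w\le n/8$ and $u\le2w$. The function $q(\sigma)=\sqrt\alpha\,e^\sigma$ takes values in $[\alpha,1]$, and both $q$ and $q-\alpha$ are steep. Put
$$A=U(P,q)\setminus U(P,q-\alpha),\qquad F=1-\theta+\frac\theta\alpha\mathbf 1_A\le\frac1\alpha .$$
Here $\bar h=1$ on the band. Since $w^3\le8n\Lambda^2$, inequality (3.2) allows $\gamma=4e^{-w/1024}$. As $w\ge c_0^{-1/3}\Lambda$, a small enough $c_0$ gives $\gamma\le\alpha^{100}$.

Apply Lemma 3.5(a) to $\mathbf 1_A$. With probability at least $0.9$ we get $0.9\alpha\le\lambda(A)\le1.1\alpha$, and hence $|\int F-1|\le\theta/10$. The density $f=F/\int F$ then obeys the stated upper bound. It is at most $1-0.9\theta$ outside $A$, so it is $\theta/2$-far. Lemma 3.5(b) gives
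$$m\ge10^{-3}\alpha\gamma^{-1/2}\ge\gamma^{-1/4}=e^{\Omega(w)} .$$

(b) Let the middle values of the diamond be $a<1<b$. Take $w=\lfloor\sqrt n/8\rfloor$ and $u=1$. Define $q_1,q_2$ by
$$\frac{q_1}{1-q_1}=\frac{1-a}b\,e^{2\sigma-2},\qquad \frac{q_2}{1-q_2}=\frac{b-1}b\,e^{2\sigma-2} .$$
Both are at most $1/2$. Hence $(\ln q_i)'=2(1-q_i)\ge1$, and both are steep.

Let $U_1=U(P,q_1)$ and $U_2=U(P',q_2)$. Put $F=b$ on $U_1\setminus U_2$, $F=a$ on $U_2\setminus U_1$, and $F=1$ elsewhere. By (1.1) with $\iota=(\mathbf 1_{U_1},\mathbf 1_{U_2})$, we have $F\in\mathcal S$.

Outside the band $F=1$, and on the band
$$(b-1)\,q_1(1-q_2)=(1-a)\,q_2(1-q_1).$$
So $\bar h=1$ everywhere, and we may take $\gamma=4\cdot2^{-w}$. By Chebyshev's inequality the band has volume at least $3/4$. By Lemma 3.5(a), with probability tending to 1, both differences of $U_1$ and $U_2$ have volume $\Omega(1)$, and $\int F=1+o(1)$.

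If $\int F>1$, add $U_1\cap\{x_1>z\}$ to $U_2$, where $x_1$ is the first real coordinate. This only changes some values from $b$ to 1, and a suitable $z$ makes the integral exactly 1. If $\int F<1$, exchange the roles of $U_1$ and $U_2$. We obtain an $\Omega(1)$-far density $f\in\mathcal S$ with $\int|f-F|=|\int F-1|$. Now apply Lemma 3.5(b).

(c) Let $(v_0,\dots,v_k)$ be a turn. It has entries on both sides of 1, so there are $p_0,\dots,p_k>0$ with $\sum p_i=\sum p_iv_i=1$. It has both an ascent and a descent, so there are $c_1,\dots,c_k\ge1$ with $\sum c_i(v_i-v_{i-1})=0$. Put $q_0=1$, $q_{k+1}=0$, and
$$q_i(\sigma)=p_i+\dots+p_k+c_i\sigma\qquad(1\le i\le k).$$
Fix $u\in(0,1]$ so that $q_i-q_{i+1}\ge p_i/2$ on $[-u,u]$ for $0\le i\le k$. For $1\le i\le k$ the function $q_i$ is steep, because $q_i'=c_i\ge1\ge q_i$.

Take $w=\lceil n^{1/3}\rceil$. The sets $U_i=U(P,q_i)$, $1\le i\le k$, are nested. With $\iota=\sum_{i=1}^k\mathbf 1_{U_i}$, the function $F=v_\iota$ lies in $\mathcal S$. On the band,
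$$\bar h=v_0+\sum_{i=1}^k(v_i-v_{i-1})\,q_i(\sigma)=1 .$$
By (3.2) we may take $\gamma=\exp(-\Omega(n^{1/3}))$. By Lemma 3.5(a), with probability tending to 1, every set $\{\iota=i\}$ has volume at least $p_i/3$, and $\int F=1+o(1)$.

If $\int F\ne1$, choose $i$ such that $v_i-v_{i-1}$ has the sign of $1-\int F$. Add $U_{i-1}\cap\{x_1>z\}$ to $U_i$, where $U_0$ is the whole cube. For a suitable $z$ this gives an $\Omega(1)$-far density $f\in\mathcal S$ with $\int|f-F|=|\int F-1|$. Apply Lemma 3.5(b). ∎

*Proof of Theorem 1.1.* The first row is Theorem 2.1.

A shape with spikes is unbounded, hence conic. Rescaling its spikes and passing to the limit shows that $(0,b,0)$ occurs for every $b>0$. By (1.1), the shape contains the densities of Theorem 3.3(a) with $\theta=1$. Taking $\Lambda=c_0n$ gives the lower bound in the second row, and Theorem 2.2 gives the upper bound.

The third and fourth rows follow from Theorems 3.2 and 3.3(b),(c). In the last row Lemma 3.3 applies. Run the tester of [1], with its error reduced to $1/8$, on the samples and on their reflections $\mathbf 1-x$. ∎

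*Proof of Theorem 1.2.* For the upper bound, use Lemma 3.1 and Theorem 3.1 with $K=B$, $r=1$, $\beta=\varepsilon/3$ and $\delta=\frac14(L/n)^{1/3}$.

For the lower bound, use Theorem 3.3(a) with $\theta=2\varepsilon$ and $\alpha=8\varepsilon/B$. Its densities are unimodal and bounded by $\frac{10}9(1+B/4)<B$. Moreover $L/3\le\Lambda\le L$. ∎

## 4 Key technical theorem and the proof of Theorem 3.1.

We use the coordinates $\xi_i=-\ln(1-x_i)$ and ignore the boundary of the cube, which is a null set. The density of $\mu_t$ is
$$\omega_t(x)=\prod_{i=1}^n\frac{\xi_i^{\,t-1}}{\Gamma(t)} .$$

**Lemma 4.1.** *If $|t-1|\le\delta\le1/4$, then $\int\omega_t^2\le e^{5\delta^2n}$.*

*Proof.* The integral equals $(\Gamma(2t-1)/\Gamma(t)^2)^n$. The second difference $\ln\Gamma(2t-1)-2\ln\Gamma(t)+\ln\Gamma(1)$ is at most $5(t-1)^2$, since $(\ln\Gamma)''\le\pi^2/2$ on $[1/2,\infty)$. ∎

Set
$$D=\Big\lceil\frac{60n}\beta\Big\rceil,\qquad \tau=\frac\beta{400KD},\qquad W=\frac{e^{5\delta^2n}}\tau,\qquad d=\frac3\Delta\ln\frac1\tau .$$
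The *grid times* are the $t_i$ with $|i|\le r+1$. Those with $|i|\le r$ are *inner*. Put $G_t=\{\omega_t\le W\}$. Lemma 4.1 and Markov's inequality give
$$\mu_t(G_t^c)\le\tau. \tag{4.1}$$

Let $\mathcal P$ be the span of the monomials $\xi_1^{j_1}\cdots\xi_n^{j_n}$ with $\prod_i(1+j_i)\le e^d$. Taking $a=\log_2(4n)$, its dimension satisfies
$$N\le e^{ad}\Big(\sum_{j\ge1}j^{-a}\Big)^n\le e^{ad}(1+3\cdot2^{-a})^n\le e^{ad+1}. \tag{4.2}$$
Let $\Phi$ consist of the functions $\min(1,\max(0,R))$ with $R\in\mathcal P$.

For a bounded function $\psi$, write $\psi_{s\to t}(z)=\mathbf E[\psi(X(s))\mid X(t)=z]$. The diagonalization in the next proof is classical (see [14]).

**Lemma 4.2.** *Let $s\ne t$ be grid times and let $0\le\psi\le1$. There is $\phi\in\Phi$ with*
$$\|\psi_{s\to t}-\phi\|_{L^2(\mu_t)}\le\tau\|\psi\|_{L^2(\mu_s)} .$$

*Proof.* Define the Laguerre polynomials $L_{t,j}$ by
$$\sum_{j\ge0}L_{t,j}(\xi)z^j=(1-z)^{-t}e^{-\xi z/(1-z)} .$$
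They form a complete orthogonal system for the gamma law with parameter $t$. Their squared norms are $(t)_j/j!$, where $(t)_j=t(t+1)\cdots(t+j-1)$ [18, Chapter V].

Suppose first that $s<t$. A gamma variable $\zeta$ with parameter $t-s$ satisfies $\mathbf E\,e^{-\zeta z/(1-z)}=(1-z)^{t-s}$ for small $z$. Hence $\mathbf E[L_{t,j}(\xi_i(t))\mid\xi_i(s)]=L_{s,j}(\xi_i(s))$. After normalization, polynomials of different degrees at the two times are uncorrelated, and those of degree $j$ have correlation
$$\sqrt{\frac{(s)_j}{(t)_j}}\le\exp\Big(-\frac\Delta2\sum_{l=0}^{j-1}\frac1{t+l}\Big)\le(1+j)^{-\Delta/3}.$$
The last step uses $t+l\le\frac32(l+1)$.

So conditional expectation between two grid times, in either direction, is diagonal in the product Laguerre bases. It multiplies the coefficient indexed by $(j_1,\dots,j_n)$ by at most $\prod_i(1+j_i)^{-\Delta/3}$. This factor is at most $\tau$ when $\prod_i(1+j_i)>e^d$.

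Discard these coefficients of $\psi_{s\to t}$. What remains lies in $\mathcal P$ and is within the required distance. Clipping it to $[0,1]$ cannot increase the error, since $0\le\psi_{s\to t}\le1$. ∎

For an inner time $s$, let $E_s$ be the set of points $y$ satisfying at least one of these conditions:

- $\Pr[X(t)\notin G_t\mid X(s)=y]>1/2$ for $t=s+\Delta$ or for $t=s-\Delta$;
- $\prod_iy_i(1-y_i)\le2^{-D}$.

By (4.1), the first condition has $\mu_s$-measure at most $4\tau$. Under $\mu_s$ we have
$$\mathbf E[-\ln(1-y_i)]=s\le\frac54,\qquad \mathbf E[-\ln y_i]=\sum_{k\ge1}\frac1{k(1+k)^s}\le\frac73 .$$
So the second condition has measure at most $6n/D$, by Markov's inequality. Therefore
$$\mu_s(E_s)\le4\tau+\beta/10. \tag{4.3}$$
For the two remaining grid times put $E_t=\emptyset$.

**Theorem 4.1.** *Let $f$ be a $K$-blunt density. Suppose that*
$$\Big|\int_{G_t}\phi f\,d\mu_t-\int\phi\,d\mu_t\Big|\le3\tau \tag{4.4}$$
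*for every grid time $t$ and every $\phi\in\Phi\cup\{\mathbf 1_{E_t}\}$. Then $g=\min(f,8K)$ is $(\delta,r,\beta)$-balanced.*

*Proof.* We first show that the large values of $f$ carry little mass. Fix an inner time $s$.

Suppose $f(y)>KH$ with $H\ge1$. By bluntness, $f>H$ on the whole of $\{z\succeq y\}$ or on the whole of $\{x\preceq y\}$. Since $\int f=1$, that set has volume at most $1/H$. In particular, $f\le2^DK$ outside $E_s$.

It follows that $\{f>8K\}\setminus E_s$ is covered by at most $2D$ sets of the form
$$S=\big\{y\notin E_s:\ KH<f(y)\le2KH,\ \ \Pr[f(X(t))>H\mid X(s)=y]=1\big\},$$
where $H\in\{2^3,\dots,2^{D-1}\}$ and $t=s\pm\Delta$.

Fix one of these sets. Put $\alpha=\mu_s(S)$ and $V=\{f>H\}\cap G_t$. Taking $\phi=1$ in (4.4) gives $\mu_t(V)\le2/H$. The function $\psi=(\mathbf 1_S)_{s\to t}$ satisfies
$$\int\psi\,d\mu_t=\alpha,\qquad \int_V\psi\,d\mu_t=\Pr[X(s)\in S,\ X(t)\in V]\ge\frac\alpha2 ,$$
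where the inequality holds because $S$ avoids $E_s$.

By Lemma 4.2, some $\phi\in\Phi$ is within $\tau\sqrt\alpha$ of $\psi$ in $L^2(\mu_t)$. The Cauchy–Schwarz inequality and (4.4) give
$$H\Big(\frac\alpha2-\tau\sqrt{\frac{2\alpha}H}\Big)\le H\int_V\phi\,d\mu_t\le\int_{G_t}\phi f\,d\mu_t\le\alpha+4\tau .$$
Write $\nu=H\alpha$. Since $\alpha\le\nu/8$ and $\tau\sqrt{2\nu}\le\nu/8+4\tau^2$, we obtain $\nu\le32\tau$. Hence
$$\int_Sf\,d\mu_s\le2K\nu\le64K\tau ,$$
a bound that does not depend on the height $H$.

By (4.3) and (4.4), the integral of $f$ over $G_s\cap E_s$ is at most $7\tau+\beta/10$. By (4.1), the integral of $g$ over $G_s^c$ is at most $8K\tau$. Adding these contributions, for every inner time $s$,
$$\int|f\mathbf 1_{G_s}-g|\,d\mu_s\le128KD\tau+7\tau+\frac\beta{10}+8K\tau\le143KD\tau+\frac\beta{10}. \tag{4.5}$$

Now let $s\ne t$ be inner times, let $0\le\psi\le1$ be arbitrary, and take $\phi$ from Lemma 4.2. Using $|g-1|\le8K$, then (4.5) and (4.4), we get
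$$\begin{aligned}\big|\mathbf E\big[\psi(X(s))\,(g(X(t))-1)\big]\big|&=\Big|\int\psi_{s\to t}\,(g-1)\,d\mu_t\Big|\\&\le8K\tau+\Big|\int\phi\,(g-1)\,d\mu_t\Big|\\&\le154KD\tau+\frac\beta{10}\ \le\ \frac\beta2 .\end{aligned}$$
Apply this to the indicators of the sets where $\mathbf E[g(X(t))-1\mid X(s)]$ is positive and where it is negative, and add. ∎

The tester checks (4.4) on the sample.

> **Testing balance:**
>
> - Draw samples $x^{(1)},\dots,x^{(m)}$, where $m=\lceil CN(rW/\tau)^2\rceil$ for a large constant $C$.
> - For every grid time $t$ and every $\phi\in\Phi\cup\{\mathbf 1_{E_t}\}$, let $Z_t(\phi)$ be the sample mean of $\phi\,\omega_t\mathbf 1_{G_t}$.
> - If $|Z_t(\phi)-\int\phi\,d\mu_t|\le2\tau$ for all $t$ and $\phi$, then **Accept**. Otherwise **Reject**.

*Proof of Theorem 3.1.* We use two standard facts [12, Chapters 3–4]. The sets $\{R>0\}$, with $R$ in an $N$-dimensional space of functions, have VC dimension at most $N$. For any class of VC dimension at most $N$, the expected maximal difference between empirical and true probabilities is $\mathcal O(\sqrt{N/m})$.

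If $\phi$ is the clipping of $R\in\mathcal P$, then
$$\phi\,\omega_t\mathbf 1_{G_t}=\int_0^W\!\!\int_0^1\mathbf 1\{R>u\}\,\mathbf 1\{u'<\omega_t\le W\}\,du\,du' .$$
The space $\mathcal P$ contains the constants, and intersecting with a fixed set does not increase VC dimension. So, for every input density,
$$\mathbf E\sup_\phi\big|Z_t(\phi)-\mathbf EZ_t(\phi)\big|=\mathcal O\big(W\sqrt{N/m}\big).$$
The single extra function $\mathbf 1_{E_t}$ does not affect this bound. There are $2r+3$ grid times, so with probability at least $3/4$ all the deviations are at most $\tau$.

Assume this event, and note that $\mathbf EZ_t(\phi)=\int_{G_t}\phi f\,d\mu_t$. If $f=1$, the tester accepts by (4.1). If it accepts a $K$-blunt $f$, then (4.4) holds, and Theorem 4.1 shows that $\min(f,8K)$ is balanced.

Finally, (4.2) gives $\ln m=\mathcal O(\delta^2n+d\ln n)$, and $d=\mathcal O\big(\frac r\delta\ln\frac{Kn}\beta\big)$. ∎

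## 5 Extension to discrete $n$-dimensional grids.

**Definition 7.** A distribution on $\{0,\dots,k\}^n$ *has shape $\mathcal S$* if its histogram density on the $(k+1)^n$ equal cells of $[0,1]^n$ belongs to $\mathcal S$.

**Theorem 5.1.** *Let $\mathcal S$ be a shape that does not oscillate. The upper bounds of Theorem 1.1 hold on every grid $\{0,\dots,k\}^n$, with constants independent of $k$. If $\mathcal S$ is conic and $k$ is odd, the lower bounds hold as well. Theorem 1.2 also holds for every odd $k$.*

*Proof.* Replacing each sample by a uniform point of its cell gives samples from the histogram density, and preserves the distance from uniformity. This transfers the upper bounds, as in [1].

For a conic shape, we may normalize by taking $f=F/\int F$ in parts (b) and (c) of Theorem 3.3, as we did in part (a). All the hard densities are then constant on the $2^n$ subcubes of side $1/2$. For odd $k$ they are histograms of grid distributions, and a grid tester would distinguish them from uniform after rounding. ∎

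On the Boolean cube, this settles the order of the exponent for the class proposed in [15]. One change of direction along chains already forces $2^{\Theta(n)}$ samples. If that change must be from decreasing to increasing, the complexity falls to $\exp\tilde\Theta(n^{1/3})$, with no bound on the probabilities.

## 6 Conclusions and final remarks.

For shapes in the sense of Definition 2, four obstacles determine the cost of testing uniformity on $[0,1]^n$, and monotonicity is the only polynomial case.

Our upper and lower bounds on $\ln m$ differ by a factor of at most $\mathcal O(\ln^2n)$, and we do not know whether it can be removed. We have counted samples only, and make no claim about running time. The polynomial testers of [11, 15] use convexity or the individual coordinates, so it is natural to ask for a similar classification of promises invariant under affine maps or under coordinatewise maps.
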